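# Bayesian MPC with Discontinuous Control Laws: Logarithmic Regret and a Separation from Nominal Posterior MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the discontinuities of a model predictive control (MPC) law cost during learning. For smooth systems with Gaussian noise and an exciting closed loop, it is shown that the unmodified Cautious Bayesian MPC algorithm has Bayesian regret $\mathcal O(\log N)$ over $N$ episodes. Its expected number of unsafe episodes differs by $\mathcal O(\log N)$ from that of the MPC with known parameters. Both orders are tight, and neither continuity nor optimality of the control law is required. For linear systems, excitation is derived from rank conditions and the input constraints. In contrast, MPC based on the posterior mean can incur order $\sqrt N$ in both measures under the same assumptions. For a scalar parameter, the exact coefficient of $\sqrt N$ is determined.

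## I. INTRODUCTION

MPC laws are often discontinuous in the model parameters. Linear rewards make the optimizer switch between vertices, nonconvex constraints make it switch between local optima, and quantized inputs make it switch between levels. MPC laws are also generally suboptimal, since their predictions ignore disturbances. An arbitrarily small parameter error can therefore change the closed-loop reward and the probability of a constraint violation by a fixed amount.

Wabersich and Zeilinger [1], [2] combine MPC with posterior sampling [3] and compare it with the MPC that knows the true parameters, called the *oracle* below. They obtain regret $\tilde{\mathcal O}(\sqrt N)$, imposing regularity conditions in [1] to exclude jumps of the optimizer as the state varies. Their comparison with *nominal posterior MPC*, which uses a point estimate, is numerical. Square-root bounds are also available for posterior sampling on unbounded state spaces [4] and with suboptimal planners in restless bandits [5]. For adaptive tube MPC, [6] proves a regret exponent $1/2+\epsilon$ and conjectures a logarithmic rate.

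Polylogarithmic regret is known for episodic linear-convex [7] and nonlinear [8] control with an exciting optimal policy. These frequentist results use smoothness and optimality to make the loss quadratic in the parameter error, which fails for MPC. Polylogarithmic Bayesian regret in bandits [9] likewise refers to an optimal benchmark. Under excitation, point estimates are commonly found to suffice, see, e.g., [7], [8], [10].

This raises the question of what a jump of the MPC law costs when the closed loop is already exciting, and whether posterior sampling still serves a purpose in that case.

*Contributions:* Section III shows that the distribution of episode $e$ under Bayesian MPC is within $\mathcal O(1/e)$ of the oracle's in total variation, even if the control law jumps. This gives logarithmic bounds on the regret and on the additional unsafe episodes. Section III-A verifies the assumptions for linear systems. Section III-B shows that nominal posterior MPC shares these rates for Lipschitz laws but acquires an explicit $\sqrt N$ term at jumps. The cause is the "hot stove effect" [11], for which Denrell [12] established the direction of the bias in a two-period Gaussian model. Section IV realizes the separation with a linear MPC problem.

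### A. Preliminaries

*Notation:* The Euclidean norm is $|\cdot|$. Constants $c,C>0$ may change between occurrences and never depend on $e$ or $N$. The symbols $\mathbb P_\theta,\mathbb E_\theta$ refer to a fixed true parameter, while $\mathbb P,\mathbb E$ also average over the prior.

For $t=0,\dots,T-1$, consider

$$
x(t+1)=f(x(t),u(t);\theta)+\epsilon_F(t),\qquad r(t)=\ell(t,x(t),u(t);\theta)+\epsilon_R(t). \tag{1}
$$

Here $\epsilon_F(t)\sim\mathcal N(0,\sigma_F^2\mathrm{Id})$ and $\epsilon_R(t)\sim\mathcal N(0,\sigma_R^2)$ with $\sigma_F,\sigma_R>0$, and $x(0)$ is a nondegenerate Gaussian. These variables are independent of each other, of $\theta$, and across episodes. We abbreviate $F:=(f/\sigma_F,\ell/\sigma_R)$.

The parameter lies in a compact convex set $\Theta\subset\mathbb R^p$ with nonempty interior, on which the prior has a continuous positive density $q$. Inputs belong to a compact set $\mathbb U\subset\mathbb R^m$. The state constraint set is $\mathbb X:=\{x\in\mathbb R^n\mid g_x(x)\le\mathbb 1\}$.

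## II. BAYESIAN AND NOMINAL POSTERIOR MPC

### A. Soft-constrained model predictive control

We use the controller of [1], with tightenings $\delta_j\in(0,1]$, slacks $\rho_j(x):=\max\{0,g_x(x)-(1-\delta_j)\mathbb 1\}$, and penalty $I(\rho):=c_1^\top\rho+c_2\rho^\top\rho$, where $c_1>0$ and $c_2\ge0$. For a model parameter $\vartheta$, it solves

$$
\max_{\bar u_t,\dots,\bar u_{T-1}\in\mathbb U}\ \sum_{k=t}^{T-1}\big[\ell(k,\bar x_k,\bar u_k;\vartheta)-I(\rho_{k-t}(\bar x_k))\big]
\quad\text{s.t.}\quad \bar x_t=x,\ \ \bar x_{k+1}=f(\bar x_k,\bar u_k;\vartheta). \tag{2}
$$

The MPC law $\pi(t,x;\vartheta)$ is the first input of the lexicographically smallest maximizer.

### B. Reinforcement learning problem

Let $z=(x(0),\dots,x(T),r(0),\dots,r(T-1))\in\mathbb R^d$ be the record of an episode. The learner's record $z_e$ is generated by $\pi(\cdot;\theta_e)$, and the oracle's record $z^*$ by $\pi(\cdot;\theta)$. For a measurable function $G$ of polynomial growth, define

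$$
D_e(G):=\mathbb E[G(z^*)-G(z_e)].
$$

Let $G_R(z):=\sum_{t<T}[r(t)-I(\rho_0(x(t)))]$, and let $G_X(z)$ indicate that $x(t)\notin\mathbb X$ for some $t<T$. The cumulative regret of [1] and the expected number of additional unsafe episodes are

$$
\mathrm{CR}(N):=\sum_{e=0}^{N-1}D_e(G_R),\qquad N_{\rm excess}(N):=-\sum_{e=0}^{N-1}D_e(G_X).
$$

Both can have either sign. We count unsafe episodes relative to the oracle because Gaussian noise also makes the oracle violate constraints.

### C. Learning algorithms

Let $\mathbb D_e$ contain the states, inputs, and rewards observed before episode $e$.

- **Bayesian MPC** draws $\theta_e$ from the posterior given $\mathbb D_e$.
- **Nominal posterior MPC** selects $\theta_e=\mathbb E[\theta\mid\mathbb D_e]$.

Both apply $\pi(\cdot;\theta_e)$ throughout the episode.

## III. ANALYSIS

We begin with a smoothness requirement on the plant.

**Assumption 1.** The functions $F$ and $g_x$ are continuous, and $F$ is three times continuously differentiable in $(u,\theta)$ near $\operatorname{conv}(\mathbb U)\times\Theta$. On this set, $F$ and these derivatives are bounded by a polynomial in $|x|$, and $|f|\le C(1+|x|)$. The function $g_x$ has polynomial growth.

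In place of continuity of the controller, we restrict how it is described. A function is *definable* if its graph is given by a first-order formula over the reals built from polynomials, the exponential function, and analytic functions restricted to compact boxes [13], [14].

**Assumption 2.** Each map $(x,\vartheta)\mapsto\pi(t,x;\vartheta)$ is definable.

This holds whenever $f,\ell,g_x$, and $\mathbb U$ are definable, because being the lexicographically smallest maximizer is a first-order property. It covers polynomial and Gaussian radial basis function models, nonconvex constraints, and finite input sets, without any constraint qualification or second-order condition. Theorems III.1 and III.3 hold for any definable $\mathbb U$-valued law, so (2) need not be solved exactly.

**Assumption 3.** There are a closed ball $K\subset\mathbb R^n$ and $\lambda>0$ such that, for all $\theta,\eta,\vartheta\in\Theta$,

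$$
\sum_{t=0}^{T-1}\int_K\big|F(t,x,\pi(t,x;\vartheta);\theta)-F(t,x,\pi(t,x;\vartheta);\eta)\big|^2dx\ \ge\ \lambda|\theta-\eta|^2 .
$$

This excitation condition plays the same role as those in [7], [8]. It is not needed for the square-root bound of [1], which also permits sub-Gaussian noise.

**Theorem III.1.** *Let Assumptions 1–3 hold and apply Bayesian MPC. For every $\nu\ge0$ and every Lipschitz $\chi:\Theta\to\mathbb R$, there is a constant $C$ such that*

$$
\big|\mathbb E\big[\chi(\theta)\,(G(z^*)-G(z_e))\big]\big|\le\frac{C}{e+1} \tag{3}
$$

*for all $e\ge0$ and all measurable $G$ with $|G(z)|\le(1+|z|)^\nu$. In particular,*

$$
|\mathrm{CR}(N)|+|N_{\rm excess}(N)|=\mathcal O(\log N).
$$

The proof is given in Appendix B. The choice $\chi=1$, $\nu=0$ is the total variation bound. The choice $\chi=q'/q$ shows that the rates persist if the plant is drawn from another density $q'$, provided the ratio is Lipschitz.

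To explain the rate, let $W(\theta,\vartheta)$ be the expectation of $G$ when $\pi(\cdot;\vartheta)$ controls the plant $\theta$. The pair $(\theta,\theta_e)$ is exchangeable. Symmetrization, as in the method of exchangeable pairs [15], gives

$$
D_e(G)=\tfrac12\,\mathbb E\big[W(\theta,\theta)-W(\theta,\theta_e)-W(\theta_e,\theta)+W(\theta_e,\theta_e)\big]. \tag{4}
$$

The bracket is bounded by the product of a plant difference and a controller difference. The first has order $e^{-1/2}$. The second can have order one, but by Assumption 2 its prior average again has order $e^{-1/2}$.

### A. Excitation for linear transitions and concave rewards

Under a fixed linear feedback, states and inputs are linearly dependent. Bounded inputs prevent this dependence, which leads to checkable conditions.

**Theorem III.2.** *Let $T\ge2$ and*

$$
f=A(\theta)x+B(\theta)u,\qquad \ell=\ell_x(t,x)+\ell_u(t,u)+a(\theta)^\top x+b(\theta)^\top u,
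$$

*where $\theta\mapsto(A,B,a,b)$ is affine and injective, and $\ell_x,\ell_u$ are known concave polynomials of degree at most two. Let $g_x$ be affine, and let $\mathbb U$ be semialgebraic and span $\mathbb R^m$. Suppose that*

1. *$A(\theta)$ is invertible and $B(\theta)$ has full column rank for all $\theta\in\Theta$;*
2. *$\ell_x(T-1,\cdot)$ is strictly concave, or $\mathbb X$ is nonempty and bounded and $c_2>0$.*

*Then Assumptions 1–3 hold.*

The proof is given in Appendix C. Linear rewards and quantized inputs are both admitted.

### B. The cost of a jump under nominal posterior MPC

The posterior mean is not exchangeable with $\theta$, so (4) is unavailable. To state the consequence for $p=1$, let $J(\theta,\vartheta)$ be the Fisher information of one episode, i.e., the expectation of $\sum_t|\partial_\theta F|^2$ when $\pi(\cdot;\vartheta)$ controls the plant $\theta$.

For interior points $s\in\Theta$, let $W_\pm(s)$ and $J_\pm(s)$ be the limits of $W(s,\vartheta)$ and $J(s,\vartheta)$ as $\vartheta\to s^\pm$. Their existence is part of the proof. Define

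$$
\kappa(J_+,J_-):=\sqrt{\frac8\pi}\int_0^\infty\frac{\gamma_--\gamma_+}{\gamma_-+\gamma_+}\,dh,\qquad \gamma_\pm:=\sqrt{h^2+1/J_\pm}. \tag{5}
$$

This number has the sign of $J_+-J_-$.

**Theorem III.3.** *Let Assumptions 1–3 hold, apply nominal posterior MPC, and fix a measurable $G$ of polynomial growth.*

1. *It holds that $\sum_{e<N}|D_e(G)|=\mathcal O(\sqrt N)$.*
2. *If $\pi(t,x;\cdot)$ is Lipschitz with a constant polynomial in $|x|$, then $\sum_{e<N}|D_e(G)|=\mathcal O(\log N)$.*
3. *If $p=1$, then*

$$
\lim_{N\to\infty}\frac1{\sqrt N}\sum_{e<N}D_e(G)=\sum_s q(s)\,\big[W_+(s)-W_-(s)\big]\,\kappa\big(J_+(s),J_-(s)\big), \tag{6}
$$

*where the sum over interior points has at most countably many nonzero terms and converges absolutely.*

The proof is given in Appendix D. A switching point contributes to (6) exactly when both the expected outcome and the information jump there. The estimate moves more slowly on the less informative side, so that side is used too often. Posterior sampling instead selects each side with exactly its prior probability.

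For an exactly optimal planner, $W(s,s)$ with $G=G_R$ is a supremum of uniformly Lipschitz functions and has no jumps. The term (6) is therefore absent from the usual regret against an optimal policy. It becomes visible with the MPC benchmark of [1].

## IV. ANALYTICAL EXAMPLE

Let $T=2$, $\mathbb U=[1,2]$, $\sigma_F=\sigma_R=1$, and let $\theta$ be uniform on $[-1,1]$. Take

$$
f(x,u;\theta)=(\theta u,\ u),\qquad \ell=x_1,\qquad g_x(x)=1-x_2,
$$

so that $\mathbb X=\{x_2\ge0\}$. The predicted successor state never needs slack. Hence $u(0)=2$ if $\vartheta>0$ and $u(0)=1$ otherwise, while tie-breaking gives $u(1)=1$. Assumptions 1–3 hold, the last because $u\ge1$. At $s=0$ we have $J_+=5$ and $J_-=2$, with $\kappa(5,2)\approx0.32$.

### A. Separation of the two algorithms

Let $\Phi$ be the standard normal distribution function and $p_0:=\mathbb P(x(0)\in\mathbb X)$. An episode is unsafe with probability $1-p_0\Phi(u(0))$. Let $\beta>0$ be the expected penalty under $u(0)=1$ minus that under $u(0)=2$. The episodic regret is

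$$
\Delta_e=(\theta+\beta)\zeta_e,\qquad \zeta_e:=1\{\theta>0\}-1\{\theta_e>0\}.
$$

Bayesian MPC satisfies $\mathbb E\zeta_e=0$. Together with Theorem III.1, (6), and the lower bound below, this gives:

| | $\mathrm{CR}(N)$ | $N_{\rm excess}(N)$ |
|---|---|---|
| Bayesian MPC | $\asymp\log N$ | $0$ for every $N$ |
| Nominal posterior MPC | $\sim\frac12\kappa(5,2)\,\beta\sqrt N$ | $\sim\frac12\kappa(5,2)\,p_0(\Phi(2)-\Phi(1))\sqrt N$ |

The bias is not always harmful. With $g_x=x_2-2$, the control law is unchanged and both entries of the last row are negative of order $\sqrt N$.

### B. Tightness of the logarithmic bounds

For $0<\theta\le e^{-1/2}$, the Kullback–Leibler divergence between the laws of $(\mathbb D_e,\theta_e)$ under $\theta$ and $-\theta$ is at most $5e(2\theta)^2/2\le10$. The inequality $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P,Q))$ [16, Thm. 14.2] yields

$$
\mathbb P_\theta(\zeta_e\ne0)+\mathbb P_{-\theta}(\zeta_e\ne0)\ge\tfrac12\exp(-10).
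$$

Integration over $\theta$ gives $\mathbb E|\theta\zeta_e|\ge c/e$ and $\mathbb E|\zeta_e|\ge c/\sqrt e$. Since $\theta\zeta_e\ge0$, Bayesian MPC has $\mathrm{CR}(N)\ge c\log N$.

With $g_x=-x_1-2$, the control law is again unchanged and an episode is unsafe with probability $1-p_0\Phi(3+\theta u(0))$. Each mismatch raises this probability by at least $c|\theta|$. Thus $N_{\rm excess}(N)\ge c\log N$ can occur as well.

Finally, in the original example Bayesian MPC has $\sum_{e<N}\mathbb E|\Delta_e|\ge c\sqrt N$, so $\mathrm{CR}(N)$ does not control the absolute episodic regrets. The proof of [1, Thm. III.4] uses such a comparison, which is why unsafe episodes are bounded directly here.

## V. CONCLUSION

Under excitation, jumps of an MPC law leave the regret and the additional unsafe episodes of Bayesian MPC logarithmic, while they can raise both to order $\sqrt N$ for the posterior mean. Posterior sampling is thus useful even when no exploration is needed. The guarantees are averages over the prior, and their constants may grow quickly with the horizon and the dimensions. The upper bounds hold in every parameter dimension, whereas an analogue of (6) for $p>1$ remains open.

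## APPENDIX: PROOFS

Throughout, $R_e:=|\theta_e-\theta|$ and $e\ge1$. Episode $0$ contributes only a constant.

### A. Auxiliary results

For $v\in\operatorname{conv}(\mathbb U)^T$, let $\varphi(z,v,\theta)$ be the density of $z$ under (1) with input sequence $v$. The closed-loop density is $\varphi(z,v(z,\vartheta),\theta)$, where $v(z,\vartheta):=(\pi(t,x(t);\vartheta))_{t<T}$.

**Lemma A.1.** *For every $j$, the function $\varphi$ and its derivatives in $(v,\theta)$ up to order two are bounded by $C_j(1+|z|)^{-j}$.*

*Proof.* Let $\xi$ collect the standardized initial state and residuals, so that $\varphi=C\exp(-|\xi|^2/2)$. Linear growth of $f$ and polynomial growth of $\ell$ give $1+|z|\le C(1+|\xi|)^C$. Each derivative, multiplied by $(1+|z|)^j$, is therefore bounded by a polynomial in $|\xi|$ times $\exp(-|\xi|^2/2)$. ∎

The next lemma is a version of classical posterior concentration [17] for adaptively chosen controllers.

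**Lemma A.2.** *Under either algorithm, a draw $\theta'_e$ from the posterior satisfies $\sup_\theta\mathbb E_\theta|\theta'_e-\theta|^3\le Ce^{-3/2}$. Consequently, $\sup_\theta\mathbb E_\theta R_e^3\le Ce^{-3/2}$.*

*Proof.* The history $(\theta_i,z_i)_{i<e}$ has density $L_\theta=\prod_{i<e}\varphi(z_i,v(z_i,\theta_i),\theta)$ with respect to a measure $\mu$ independent of $\theta$. This measure is composed of the Lebesgue measures $dz_i$ and the kernels selecting $\theta_i$. Put $\bar L:=\int q(\eta)L_\eta\,d\eta$.

Let $S$ be the sum of $|F(\cdot;\theta)-F(\cdot;\eta)|^2$ over all recorded steps. Completing the square gives, for every real $\alpha$,

$$
L_\theta^\alpha L_\eta^{1-\alpha}=\tilde L\exp\big(\alpha(\alpha-1)S/2\big), \tag{7}
$$

where $\tilde L$ is the probability density associated with the mean function $\alpha F(\cdot;\theta)+(1-\alpha)F(\cdot;\eta)$.

First take $\alpha=1/2$ and a single episode with any controller parameter. On $K^T$, the density of $(x(0),\dots,x(T-1))$ under the averaged model is bounded below, and $S$ is bounded above. Assumption 3 therefore gives

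$$
\tilde{\mathbb E}[1-\exp(-S/8)]\ge c\int_{K^T}S\ge c|\theta-\eta|^2.
$$

Integrating out the episodes from last to first yields

$$
\int\sqrt{L_\theta L_\eta}\,d\mu\le\exp(-ce|\theta-\eta|^2). \tag{8}
$$

Next, $S\le|\theta-\eta|^2Y$ with $Y:=\sum_{i<e}C(1+|z_i|)^C$. By Lemma A.1, the summands have uniformly bounded conditional fourth moments. For large $C_0$, the Burkholder and Markov inequalities show that $\mathcal E:=\{Y\le C_0e\}$ satisfies $\mathbb P_\theta(\mathcal E^c)\le Ce^{-2}$.

By (7) with $\alpha=3$, we have $\int_{\mathcal E}L_\theta^3L_\eta^{-2}d\mu\le C$ whenever $|\eta-\theta|\le e^{-1/2}$. By convexity of $\Theta$, these $\eta$ have prior mass at least $ce^{-p/2}$. Restricting $\bar L$ to them and applying Jensen's inequality gives

$$
\int_{\mathcal E}L_\theta^3\bar L^{-2}d\mu\le Ce^{p}. \tag{9}
$$

Under $\mathbb P_\theta$, the density of $\theta'_e$ on $\mathcal E$ is $q(\eta)\int_{\mathcal E}L_\theta L_\eta\bar L^{-1}d\mu$. Write the integrand as

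$$
\big(\sqrt{L_\theta L_\eta}\big)^{1/2}\big(L_\theta^3\bar L^{-2}\big)^{1/4}\big(L_\eta^3\bar L^{-2}\big)^{1/4}.
$$

Hölder's inequality, (8), and (9) bound the density by $Ce^{p/2}\exp(-ce|\theta-\eta|^2)$. Its third moment about $\theta$ is at most $Ce^{-3/2}$, and $\mathcal E^c$ contributes at most $Ce^{-2}$. The bound for the posterior mean follows from Jensen's inequality. ∎

Define $\operatorname{osc}_rg(z,\theta):=\sup\{|g(z,\eta)-g(z,\theta)|:\eta\in\Theta,\ |\eta-\theta|\le r\}$.

**Lemma A.3.** *Let $g$ be bounded and definable on $\mathbb R^d\times\Theta$. Uniformly in the fixed argument $z$,*

$$
\mathbb E\big[R_e^j\operatorname{osc}_{R_e}g(z,\theta)\big]\le Ce^{-(j+1)/2},\qquad j=0,1.
$$

*If $p=1$, the total variation of $g(z,\cdot)$ is bounded uniformly in $z$.*

*Proof.* We use uniform finiteness [13], [14, Ch. 3]: in a definable family of subsets of $\mathbb R$, every member is a union of at most $M$ intervals and points, with one $M$ for the whole family.

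We first show

$$
\int_\Theta\operatorname{osc}_rg(z,\theta)\,d\theta\le Cr. \tag{10}
$$

It suffices to treat $r\le1$ and scalar $g$ with values in $[0,1]$. Extend $g$ by zero outside $\Theta$, and set

$$
g_0:=g,\qquad g_i(\theta):=\sup_{|s|\le r}g_{i-1}(\theta+s\mathbf e_i),\quad i=1,\dots,p,
$$

where $\mathbf e_i$ is the $i$-th coordinate vector. These functions are jointly definable in $(z,r,\theta)$ and supported in a fixed cube.

On each line parallel to $\mathbf e_i$, the set $\{g_i>y\}$ is the $r$-enlargement of $\{g_{i-1}>y\}$. Its length is thus larger by at most $2Mr$. Integrating over $y\in[0,1]$ and over the lines gives $\int(g_i-g_{i-1})\le Cr$. Summing over $i$ bounds the upward oscillation. The same argument for $1-g$ bounds the downward oscillation and proves (10).

Now put $r_k:=2^ke^{-1/2}$. Lemma A.2 gives $\mathbb P_\theta(R_e>r_{k-1})\le C8^{-k}$ for $k\ge1$, uniformly in $\theta$. Splitting according to the size of $R_e$ and using (10) bounds the expectation by

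$$
C\sum_{k\ge0}r_k^{j+1}8^{-k}\le Ce^{-(j+1)/2}.
$$

For $p=1$, each indicator $1\{g>y\}$ has variation at most $2M$. Integration over $y$ gives the last claim. ∎

With $\omega_r(\theta):=\int(1+|z|)^{-d-1}\operatorname{osc}_rv(z,\theta)\,dz$, Lemma A.3 implies

$$
\mathbb E\,\omega_{R_e}(\theta)\le C/\sqrt e,\qquad \mathbb E[R_e\,\omega_{R_e}(\theta)]\le C/e. \tag{11}
$$

### B. Proof of Theorem III.1

Include the weight by setting

$$
W(\theta,\vartheta):=\int G(z)\,\chi(\theta)\,\varphi(z,v(z,\vartheta),\theta)\,dz.
$$

Given $\mathbb D_e$, the variables $\theta$ and $\theta_e$ are independent and identically distributed. The expectation in (3) therefore equals the right-hand side of (4).

By Lemma A.1, $\chi(\theta)\partial_v\varphi(z,v,\theta)$ is Lipschitz in $\theta$ with constant $C(1+|z|)^{-\nu-d-1}$. Integrating along the segment from $v(z,\theta_e)$ to $v(z,\theta)$ bounds the absolute value of the bracket in (4) by

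$$
CR_e\int(1+|z|)^{-d-1}|v(z,\theta)-v(z,\theta_e)|\,dz\le CR_e\,\omega_{R_e}(\theta).
$$

Now (11) proves (3), and summation over $e$ gives the logarithmic bounds. ∎

### C. Proof of Theorem III.2

Assumption 1 is immediate. Assumption 2 holds because the MPC law is semialgebraic on all of $\mathbb R^n\times\mathbb R^p$. If $\Theta$ itself is not definable, Assumption 2 is understood as definability on a box containing $\Theta$, and (10) is applied on that box.

We first identify states at which the MPC law is known. Fix $\vartheta$. At $t=T-2$, the first input minimizes $h_u(u)+h_x(Ax+Bu)$ over $\mathbb U$, where

$$
h_u(u):=-\ell_u(T-2,u)-b^\top u,\qquad h_x(y):=-\ell_x(T-1,y)-a^\top y+I(\rho_1(y)).
$$

Both functions are convex, and condition 2 gives $h_x(y)/|y|\to\infty$.

Let $u_0\in\mathbb U$ be an exposed point of $\operatorname{conv}(\mathbb U)$, so that $w^\top(u-u_0)>0$ on $\mathbb U\setminus\{u_0\}$ for some $w$. By condition 1, there is a vector $\xi$ with $B^\top\xi=w-\nabla h_u(u_0)$. Let $y_0$ minimize $h_x(y)-\xi^\top y$, and put $x_0:=A^{-1}(y_0-Bu_0)$. Convexity yields

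$$
h_u(u)+h_x(Ax_0+Bu)\ge h_u(u_0)+h_x(y_0)+w^\top(u-u_0).
$$

Thus $u_0$ is the unique minimizer at $(x_0,\vartheta)$. Since the objective is continuous and $\mathbb U$ is compact, $\pi(T-2,\cdot;\cdot)$ is continuous at this point.

The difference $F(\cdot;\theta)-F(\cdot;\eta)$ is a linear map of $(x,u)$ with Frobenius norm at least $c|\theta-\eta|$. Arguing row by row, it suffices to find a ball $K$ such that

$$
\inf_{\vartheta\in\Theta,\ |(\alpha,\beta)|=1}\ \int_K\big(\alpha^\top x+\beta^\top\pi(T-2,x;\vartheta)\big)^2dx>0.
$$

If there is none, we obtain a sequence $(\vartheta_j,\alpha_j,\beta_j)\to(\vartheta,\alpha,\beta)$ whose integrals tend to zero on every fixed ball.

If $\alpha\ne0$, boundedness of $\mathbb U$ keeps the integrands bounded away from zero on a ball far out in the direction $\alpha$, which is a contradiction.

If $\alpha=0$, then $\beta\ne0$. A compact convex set is the closed convex hull of its exposed points [18, Sec. 18], so some exposed point satisfies $\beta^\top u_0\ne0$. For large $j$, the integrands are then bounded away from zero near the corresponding $x_0$. This is again a contradiction. ∎

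### D. Proof of Theorem III.3

Here $\chi=1$ and $D_e(G)=\mathbb E[W(\theta,\theta)-W(\theta,\theta_e)]$.

**Statement 1.** Lemma A.1 bounds the difference inside the expectation by $C\omega_{R_e}(\theta)$. Apply (11).

**Statement 2.** Let $H(z,\vartheta)$ equal $\partial_\vartheta v(z,\vartheta)$ where this derivative exists and obeys the assumed polynomial bound, and let it be zero elsewhere. It is definable, and bounded after division by a polynomial in $|z|$.

On the convex set $\{\eta\in\Theta:|\eta-\theta|\le R_e\}$, the Lipschitz map $\eta\mapsto v(z,\eta)-H(z,\theta_e)\eta$ has derivative of norm at most $2\operatorname{osc}_{R_e}H(z,\theta)$ almost everywhere. Taylor's formula and Lemma A.1 therefore give, for every $j$,

$$
\begin{aligned}
\varphi(z,v(z,\theta),\theta)-\varphi(z,v(z,\theta_e),\theta)
={}&\partial_v\varphi(z,v(z,\theta_e),\theta_e)\,H(z,\theta_e)(\theta-\theta_e)\\
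&+\mathcal O\Big((1+|z|)^{-j}\big(R_e^2+R_e\operatorname{osc}_{R_e}H(z,\theta)\big)\Big).
\end{aligned}
$$

The first term has zero mean given $\mathbb D_e$. After integration against $G$, the remainder has expectation $\mathcal O(1/e)$ by Lemmas A.2 and A.3.

**Statement 3.** By Lemma A.3, $v(z,\cdot)$ has uniformly bounded variation. Lemma A.1 then shows that $s\mapsto W(s,s)$ and $s\mapsto J(s,s)$ have bounded variation. It also gives, by dominated convergence,

$$
W(\theta,\vartheta)\to W_\pm(s),\qquad J(\theta,\vartheta)\to J_\pm(s)\qquad\text{as }\theta\to s,\ \vartheta\to s^\pm.
$$

Moreover, $c\le J\le C$. The lower bound follows from Assumption 3 with $\eta\to\theta$ and the lower bound on the state density on $K^T$.

*Step 1: Reduction to thresholds.* Define

$$
g(\theta):=W(\theta,\theta)-\int_{\min\Theta}^\theta\partial_1W(s,s)\,ds.
$$

Then

$$
W(\theta,\theta)-W(\theta,\theta_e)-[g(\theta)-g(\theta_e)]=\int_{\theta_e}^{\theta}\big[\partial_1W(s,s)-\partial_1W(s,\theta_e)\big]ds.
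$$

The right-hand side is $\mathcal O(R_e\omega_{R_e}(\theta))$. By (11),

$$
\sum_{e<N}D_e(G)=\sum_{e<N}\mathbb E[g(\theta)-g(\theta_e)]+\mathcal O(\log N). \tag{12}
$$

Both $\theta$ and $\theta_e$ are almost surely interior points. There, bounded variation gives

$$
g(\theta)=\text{const}+\int1\{\theta>s\}\,\mu_1(ds)+\int1\{\theta\ge s\}\,\mu_2(ds)
$$

with finite signed measures satisfying $(\mu_1+\mu_2)(\{s\})=W_+(s)-W_-(s)$.

Since $J_+=J_-$ outside a countable set, (6) follows from (12) and dominated convergence once we show that

$$
\Lambda_N(s):=\frac1{\sqrt N}\sum_{e<N}\big[\mathbb P(\theta>s)-\mathbb P(\theta_e>s)\big]\ \longrightarrow\ q(s)\,\kappa(J_+,J_-) \tag{13}
$$

boundedly in $s$, and likewise with $\ge$ in place of $>$.

Let $n_\pm$ count the episodes $e<N$ with $\pm(\theta_e-s)>0$. Substituting $\theta=s+h/\sqrt N$ gives

$$
\Lambda_N(s)=\int q(s+h/\sqrt N)\,\psi_N(h)\,dh,\qquad \psi_N(h):=\mathbb E_\theta\big[1\{h>0\}-n_+/N\big].
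$$

Lemma A.2 and $|h|\le C\sqrt N$ imply

$$
|\psi_N(h)|\le\frac1N+\frac1N\sum_{1\le e<N}\min\Big\{1,\frac{C(N/e)^{3/2}}{|h|^3}\Big\}\le C\min\{1,h^{-2}\}. \tag{14}
$$

The same bound holds for $\ge$. It remains to find the limit of $\psi_N(h)$ for fixed $s$ and $h\ne0$.

*Step 2: Linearization of the posterior mean.* Put $M_e:=\partial_\theta\log L_\theta$ and $\tau_e:=\sum_{i<e}J(\theta,\theta_i)$. Under $\mathbb P_\theta$, the process $M_e$ is a martingale with predictable variation $\tau_e\in[ce,Ce]$. The process $\partial_\theta^2\log L_\theta+\tau_e$ is also a martingale.

By Lemma A.1, the increments of both have uniformly bounded conditional moments of every order, and $\mathbb E_\theta\sup_\eta|\partial_\eta^3\log L_\eta|\le Ce$. For fixed $A$, Taylor's formula gives, uniformly in $|y|\le A$,

$$
\log\frac{L_{\theta+y/\sqrt e}}{L_\theta}=\frac{yM_e}{\sqrt e}-\frac{y^2\tau_e}{2e}+o_P(1).
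$$

Compare the posterior law of $y$ with $\mathcal N(\sqrt eM_e/\tau_e,\ e/\tau_e)$. Since $q$ is continuous and positive, their density ratio after conditioning on $[-A,A]$ tends uniformly to one in probability. The third absolute moments of both unconditioned laws are bounded in probability, for the posterior by Lemma A.2. Letting $A\to\infty$ shows that their means differ by $o_P(1)$. Hence

$$
\theta_e=\theta+M_e/\tau_e+o_P(e^{-1/2}), \tag{15}
$$

uniformly for $\theta$ in compact subsets of the interior of $\Theta$.

*Step 3: Brownian limit.* Let $\theta=s+h/\sqrt N$. For $\tau\ge0$, define the stopping time $e(\tau):=\max\{e:\tau_e\le\tau N\}$ and

$$
X_N(\tau):=M_{e(\tau)}/\sqrt N+h\,\tau_{e(\tau)}/N.
$$

The martingale invariance principle [19, Thm. 3.2] states that stopped sums of a martingale difference array converge weakly to standard Brownian motion if their accumulated conditional variance tends to $\tau$ and the conditional Lindeberg condition holds. Here $\tau_{e(\tau)}/N\to\tau$, and the fourth-moment bounds give the Lindeberg condition. Thus $X_N$ converges weakly to a Brownian motion $X$ with drift $h$.

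Fix $\varepsilon>0$. For $\varepsilon N\le e<N$, equation (15) reads

$$
\sqrt N(\theta_e-s)=(N/\tau_e)\,X_N(\tau_e/N)+o_P(1),
$$

with error probabilities uniform in $e$. The fraction of episodes with $e<\varepsilon N$ or $|X_N(\tau_e/N)|\le\varepsilon$ is at most

$$
\varepsilon+N^{-1}+C\operatorname{Leb}\{\tau\le C:|X_N(\tau)|\le\varepsilon\}.
$$

This vanishes in probability as $N\to\infty$ and then $\varepsilon\to0$, because $X$ spends no time at zero. In all but $o_P(N)$ of the remaining episodes, $\theta_e-s$ has the sign of $X_N(\tau_e/N)$, and $\tau_{e+1}-\tau_e$ is within $\varepsilon$ of the corresponding $J_\pm$.

Let $A^N_\pm(\tau)$ and $A_\pm(\tau)$ be the times spent before $\tau$ on the positive and negative half-lines by $X_N$ and $X$, respectively. We have shown

$$
n_\pm/N=A^N_\pm(\tau_N/N)/J_\pm+o_P(1),\qquad n_++n_-=N-o_P(N).
$$

The occupation times converge jointly and locally uniformly in law, again because $X$ spends no time at zero. The clock $\Gamma:=A_+/J_++A_-/J_-$ is continuous and strictly increasing. It is the time change underlying oscillating Brownian motion [20]. Consequently, $n_\pm/N$ converges in law to $A_\pm(\Gamma^{-1}(1))/J_\pm$.

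Define the expected time on the wrong side by

$$
m_h(a):=\begin{cases}\mathbb E\,A_-(\Gamma^{-1}(a))/J_-,&h>0,\\ \mathbb E\,A_+(\Gamma^{-1}(a))/J_+,&h<0.\end{cases}
$$

Then $\psi_N(h)\to\operatorname{sgn}(h)\,m_h(1)$. The limit is the same for $\ge$, since $n_++n_-=N-o_P(N)$. By (14),

$$
\Lambda_N(s)\to q(s)\int_0^\infty\big[m_h(1)-m_{-h}(1)\big]dh. \tag{16}
$$

*Step 4: Evaluation of the constant.* For $h>0$,

$$
\int_0^\infty\exp(-a/2)\,dm_h(a)=\frac1{J_-}\,\mathbb E\int_0^\infty\exp(-\Gamma(\tau)/2)\,1\{X(\tau)<0\}\,d\tau.
$$

Girsanov's formula removes the drift at the cost of the factor $\exp(hX(\tau)-h^2\tau/2)$. This leaves standard Brownian motion killed at rate $\gamma_\pm^2/2$ on the two half-lines, with $\gamma_\pm$ from (5). Its Green function from the origin is

$$
\frac{2}{\gamma_++\gamma_-}\exp(-\gamma_\pm|y|),\qquad \pm y>0.
$$

Indeed, this is the continuous decaying solution of $\mathsf g''=\gamma_\pm^2\mathsf g$ whose derivative jumps by $-2$ at zero. Integrating against $\exp(hy)$ over $y<0$ and using $\gamma_-^2-h^2=1/J_-$ gives

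$$
\int_0^\infty\exp(-a/2)\,dm_h(a)=\frac{2}{J_-(\gamma_++\gamma_-)(\gamma_-+h)}=\frac{2(\gamma_--h)}{\gamma_++\gamma_-}.
$$

For $m_{-h}$, exchange the subscripts $+$ and $-$.

Brownian scaling gives $m_h(a)=a\,m_{h\sqrt a}(1)$, so $\int_0^\infty m_{\pm h}(a)\,dh=\sqrt a\int_0^\infty m_{\pm h}(1)\,dh$. Since $\int_0^\infty\exp(-a/2)\,d\sqrt a=\sqrt{\pi/2}$, Tonelli's theorem yields

$$
\int_0^\infty m_{\pm h}(1)\,dh=\sqrt{\frac8\pi}\int_0^\infty\frac{\gamma_\mp-h}{\gamma_++\gamma_-}\,dh<\infty.
$$

The difference of these two integrals is $\kappa(J_+,J_-)$. Thus (16) proves (13), and (6) follows. ∎
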